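# What the Collective Demand Test Guarantees for Mixed-Criticality Sporadic Tasks on One Processor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Easwaran's collective demand test, and the deadline tightening strategy ECDF built on it, certify dual-criticality constrained-deadline sporadic tasks under EDF. We ask what acceptance by this test guarantees, and show that ECDF accepts a seven-task system that no online algorithm can schedule. We prove that the test is nevertheless safe if each task with a tightened deadline has a high-criticality execution time at least twice its low-criticality one. It can be unsafe if a single task falls one time unit short of this condition. Without the condition, a system that passes the test at all real-valued instants is schedulable at speed $(1+\sqrt{17})/4<1.281$, whereas speed $1.24$ can be too slow. We also develop a test that is safe for all execution times. It strictly dominates the collective test on systems meeting the factor-two condition, even when deadlines are tightened optimally.

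## I. Introduction

In Vestal's mixed-criticality model [1], a critical task has an optimistic and a conservative estimate of its worst-case execution time (WCET). All deadlines must be met while the optimistic estimates hold, and the critical deadlines must also be met when they do not. A common way to achieve this under Earliest Deadline First (EDF) is to give critical tasks shorter deadlines until an overrun occurs [2], [3].

Ekberg and Yi [3] analyze this scheme by bounding the demand before and after the overrun separately. Easwaran [4] bounds the two together, and uses the resulting *collective test* to drive the strategy Earliest Carry-over Deadline First (ECDF). This test accepts more systems. It has since been applied to partitioned multiprocessors [5] and extended to more criticality levels [7].

Tightening has a side effect. A critical job whose real deadline lies beyond an interval can still execute inside it, because its tightened deadline lies inside. The collective test charges such jobs for some tasks but not for others. This raises three questions.

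- **Q1:** Can every accepted system be scheduled, if not with the given deadlines then by some other online algorithm?
- **Q2:** Under what conditions on WCETs or processor speed is acceptance a valid certificate?
- **Q3:** Can a safe test keep the benefit of collective analysis?

Later analyses account for these jobs. Gu et al. [6, Lemma 4] bound the demand of a task by the larger of two release patterns, and Gu and Easwaran [7, Lemma 4.4] use three. This does not settle Q1 or Q2. The collective test examines every interval and switch instant, so demand overlooked in one condition may be caught by another. We know of no earlier counterexample to the test. Zhang et al. [8] also analyze EDF across the switch, and Picard et al. [9] decide schedulability exactly by state-space exploration. We do not claim dominance over [6]–[9].

**Contributions.** We answer Q1 negatively, even for the output of ECDF itself (Theorem 5). Table I summarizes our answer to Q2 (Theorems 1 and 2).

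| WCETs of the tightened tasks | Speed that makes acceptance valid | Limit |
|---|---|---|
| $C^H\ge 2C^L$ | $1$ | Fails with one task at $C^H=2C^L-1$ |
| Unrestricted | $(1+\sqrt{17})/4$ | Fails at speed $1.24$ |

*Table I. Guarantees of the collective test. The second row assumes that the test holds at all real-valued instants.*

The simulations in [4] draw $C^H$ from $[2C^L,4C^L]$, so they lie inside the safe range. The generator in [5] is not confined to that range.

For Q3 we give a safe test that distinguishes which job is carried over the switch (Theorems 3 and 4). Its starting idea, that a pending critical job limits the deadlines of everything executed ahead of it, comes from the analysis of EDF-VD [2].

## II. System Model

A task $\tau_i=(T_i,D_i,L_i,\{C_i^L,C_i^H\})$ has minimum separation $T_i$, deadline $D_i\le T_i$, criticality $L_i\in\{LC,HC\}$, and WCETs $0<C_i^L\le C_i^H$. The two WCETs of an LC task are equal. The system switches from LC to HC behavior when a job has received $C_i^L$ units of work without finishing. From then on only HC deadlines must be met.

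An *online* algorithm learns of a job at its release, and learns its execution requirement only by executing it. A processor of speed $\alpha$ performs $\alpha$ units of work per time unit. The speed is 1 unless stated otherwise.

**Scheduling strategy.** Before the switch, preemptive EDF uses tightened deadlines $D_i^L\le D_i$, with $D_i^L=D_i$ for LC tasks. After the switch, LC jobs are dropped and EDF uses real deadlines. Ties are broken arbitrarily. The system is *EDF schedulable* if this strategy always meets the required deadlines.

We write $x^+=\max\{x,0\}$ and, for $t\ge0$,
$$s_i=D_i-D_i^L,\qquad e_i=C_i^H-C_i^L,\qquad N_i(t)=\left\lfloor\frac{t-D_i}{T_i}\right\rfloor+1 .$$
A task is *tightened* if $s_i>0$. The demand bound functions are
$$dbf_i^L(t)=\left(\left\lfloor\frac{t-D_i^L}{T_i}\right\rfloor+1\right)C_i^L,\qquad dbf^L(t)=\sum_i dbf_i^L(t),\qquad dbf^H(t)=\sum_{L_i=HC}N_i(t)C_i^H .$$

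Time is real-valued by default. In *integer time*, all parameters, releases and execution requirements are integers, and tests examine only integer instants.

## III. Schedulability Tests

In this section we restate the collective test, determine what it guarantees, and derive a replacement.

### A. Existing schedulability test

**Proposition 1 (from [10]).** EDF meets all tightened deadlines in LC behavior if and only if
$$dbf^L(t)\le t\quad\text{for all }t\ge0. \tag{L}$$

Every test in this paper requires (L). Note that (L) implies $C_i^L\le D_i^L$.

For HC behavior, the collective test considers a switch at $t_1\ge0$ and a deadline at $t_2>t_1$. Put $\Delta=t_2-t_1$. An HC task is in

- *case 1* if $\Delta\le s_i$;
- *case 2* if $s_i<\Delta\bmod T_i<D_i$ and $\lfloor\Delta/T_i\rfloor T_i+D_i\le t_2$;
- *case 3* otherwise.

The work that jobs with tightened deadlines at most $v$ can perform in $[0,t_1]$, at speed 1 and with releases from time 0 on, is bounded by
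$$\ell_i(t_1,v)=\sum_{k\ge0:\ kT_i+D_i^L\le v}\min\{C_i^L,(t_1-kT_i)^+\}.$$

We write $H_i$ for the demand that the test charges to $\tau_i$ after $t_1$, $G_i$ for its total charge, and $\kappa_i$ for the number of overruns charged. LC tasks and tasks in case 1 have $\kappa_i=H_i=0$ and $G_i=\ell_i(t_1,t_2)$. For the others,
$$
\begin{aligned}
\text{case 2:}\quad&\kappa_i=N_i(\Delta)+1, &&H_i=N_i(\Delta)C_i^H+e_i+\min\{C_i^L,(\Delta\bmod T_i)-s_i\},\\
\text{case 3:}\quad&\kappa_i=N_i(\Delta), &&H_i=N_i(\Delta)C_i^H,
\end{aligned}
$$
and in both cases
$$G_i=\max\{N_i(t_2),N_i(\Delta)+1\}\,C_i^L+\kappa_ie_i. \tag{1}$$
Let $H=\sum_iH_i$ and $G=\sum_iG_i$.

**Lemma 1.** Under (L), the condition of [4, Theorem 2] at $(t_1,t_2)$ is $\min\{t_1+H,G\}\le t_2$.

*Proof.* That condition has the form $\min\{t_1,A\}+H\le t_2$, where $A\geq0$ is the demand assigned to $[0,t_1]$. Lemma 6 of [4] caps one part of $A$. This part contains at most one $C_i^L$ for each task of a certain set, and the cap is the largest $D_i^L$ in the set, say $M$. The part is at most $dbf^L(M)\le M$, so the cap has no effect.

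Hence $A+H$ is the sum of the per-task bounds in [4, Lemmas 2, 4 and 5]. The first of these equals $\ell_i(t_1,t_2)$. The other two equal $(N_i(t_2)-N_i(\Delta)-1)^+C_i^L+N_i(\Delta)C_i^H$, plus $C_i^H$ in case 2 or $C_i^L$ in case 3. This is (1). ∎

Thus a pair $(t_1,t_2)$ *fails* exactly when $H>\Delta$ and $G>t_2$. The collective test *accepts* if (L) holds and no pair fails. The pairs with $\Delta\le\min_{L_i=HC}s_i$, which [4] skips, have $H=0$. We take the horizon $t_{MAX}$ of [4] large enough to contain a failing pair whenever one exists.

The definitions give two bounds that we use repeatedly:
$$H_i\le\kappa_iC_i^H\quad\text{and}\quad\kappa_i\le\lceil(\Delta-s_i)/T_i\rceil, \tag{2}$$
$$G_i\le dbf_i^L(t_2)+\kappa_ie_i\quad\text{if $\tau_i$ is LC, is in case 1, or has }N_i(t_2)>N_i(\Delta). \tag{3}$$

### B. Demand leading to a deadline miss

We will single out one HC task $\tau_p$ as a *pivot*. For an HC task with $D_i^L>D_p^L$, set $\kappa_i^p=N_i(\Delta)$ and $H_i^p=N_i(\Delta)C_i^H$. For every other task, set $\kappa_i^p=\kappa_i$ and $H_i^p=H_i$. Then $\kappa_i^p\le\kappa_i$ and $H_i^p\le H_i$. Also let
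$$v_p=\min\{t_2-s_p,\ t_1+D_p^L\}.$$

**Lemma 2.** Suppose (L) holds and EDF misses a required deadline at speed $\alpha\ge1$. Then either $dbf^H(t)>t$ for some $t$, or the following holds after a shift of the time origin.

There are $0<t_1<t_2$, an HC task $\tau_p$ with $s_p<\Delta$ and $D_p\le t_2$, and numbers $w_i\ge y_i\ge0$ with
$$\sum_iy_i>\alpha\Delta,\qquad\sum_iw_i>\alpha t_2 .$$
Moreover:

- **(a)** If $y_i>0$, then $\kappa_i^p\ge1$, $y_i\le H_i^p$, and $w_i\le N_i(t_2)C_i^L+\kappa_i^pe_i$.
- **(b)** If $y_i=0$, then $w_i$ is the work performed for $\tau_i$ in $[0,t_1]$. Each job contributing to it is released in $[0,t_1)$, has tightened deadline at most $v_p$, and contributes at most $C_i^L$.

*Proof.* Let $t_2$ be the earliest missed deadline. By Proposition 1, it belongs to an HC job and the switch occurs at some $\theta\le t_2$. Call an HC job *urgent* if its real deadline is at most $t_2$. Choose $t_1$ as follows.

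- If at some instant of $[\theta,t_2)$ no urgent job is pending, let $t_1$ start the final interval in which urgent jobs are continuously pending.
- Otherwise, if the job causing the switch is not urgent, let $t_1=\theta$.
- Otherwise, let $t_1=\theta-\varepsilon$, with $\varepsilon>0$ so small that this job runs throughout $[t_1,\theta]$.

The processor executes urgent jobs throughout $[t_1,t_2]$. Let $y_i$ be the work that urgent jobs of $\tau_i$ require after $t_1$. The miss gives $\sum y_i>\alpha\Delta$.

A *carry-over* job is an urgent job released before $t_1$ and unfinished at $t_1$. If there is none, then $dbf^H(\Delta)>\Delta$ and we are done. Otherwise $t_1\le\theta$, and every carry-over job has part of its LC WCET left at $t_1$.

Consider a carry-over job with tightened deadline $u$. Let $[t_0,t_1)$ be the maximal interval ending at $t_1$ in which jobs with tightened deadlines at most $u$ are continuously pending. Only such jobs run in it, and all are released at or after $t_0$. By (L), their LC WCETs, including that of the carry-over job, total at most $u-t_0$. Hence
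$$0<\text{LC WCET left at }t_1\ \le\ u-t_0-\alpha(t_1-t_0)\ \le\ u-t_1. \tag{4}$$

Choose a carry-over job whose task $\tau_p$ has the largest $D_p^L$, and move the origin to its $t_0$. Its tightened deadline $u_p$ satisfies $t_1<u_p\le v_p$, so $s_p<\Delta$. Its release and real deadline lie in $[0,t_2]$, so $D_p\le t_2$.

Every carry-over job is released at or after 0. For $u\le u_p$ this follows from the maximality of the interval. For $u>u_p$, the job is released after the chosen job, because its relative tightened deadline is no larger.

Let $w_i$ be $y_i$ plus the work performed for $\tau_i$ in $[0,t_1]$. Then $\sum w_i=\alpha t_1+\sum y_i>\alpha t_2$, and (b) holds.

Now let $y_i>0$. Some urgent job of $\tau_i$ has its deadline after $t_1$. Since $D_i\le T_i$, no non-urgent job of $\tau_i$ is released by $t_1$. So $w_i$ involves at most $N_i(t_2)$ jobs, and those finished by $t_1$ used at most $C_i^L$ each. If at most $N_i(\Delta)$ jobs contribute to $y_i$, then (a) follows.

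Otherwise exactly $N_i(\Delta)+1$ jobs contribute. The first is a carry-over job, so $D_i^L\le D_p^L$. Its tightened deadline satisfies $u+s_i+N_i(\Delta)T_i\le t_2$. Together with (4) and the definition of $N_i$, this gives
$$s_i<s_i+u-t_1\le\Delta-N_i(\Delta)T_i<D_i .$$
All these jobs lie in $[0,t_2]$, so $N_i(\Delta)T_i+D_i\le t_2$. Thus $\tau_i$ is in case 2 and $u-t_1\le(\Delta\bmod T_i)-s_i$. With (4), this proves (a). ∎

In integer time at speed 1 we can take $\varepsilon=1$, and then $t_1$ and $t_2$ are integers.

The collective test covers every task of type (a). The difficulty is a task of type (b) in case 2 or 3. The argument preceding [4, Lemma 4] shifts releases to the right and removes a job once its real deadline passes $t_2$. That job may still execute before $t_1$. The next lemma describes when this matters.

**Lemma 3.** Let $\tau_i$ be in case 2 or 3. Let $m\ge1$ be an integer such that $\rho=(m-1)T_i$ satisfies $\rho<t_1$ and $\rho+D_i^L\le t_2$. If $G_i<mC_i^L$, then $\tau_i$ is tightened, $\rho>t_2/2$, and
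$$G_i=(m-1)C_i^L+e_i .$$

*Proof.* Since $\rho\le t_2$ and $D_i\le T_i$, we have $N_i(t_2)\ge m-1$. By (1), the hypothesis forces $N_i(t_2)=m-1\ge1$. Hence $D_i\le t_2<\rho+D_i\le2\rho$. Comparing with $\rho+D_i^L\le t_2$ shows that $\tau_i$ is tightened. Finally, $s_i<\Delta<t_2-\rho<D_i$, so $\tau_i$ is in case 2 with $\kappa_i=1$. ∎

### C. Guarantees of the existing test

By Lemma 3, an overlooked job is released in the second half of the interval, and the test charges an overrun $e_i$ in its place. Both facts limit the error.

**Theorem 1.** Let $1\le\lambda\le2$, and suppose $C_i^H\ge\lambda C_i^L$ for every tightened task. If the collective test accepts, then the system is EDF schedulable at every speed $\alpha\ge1$ satisfying
$$\alpha-1\ \ge\ (2-\lambda)\,\alpha\,(3/2-\alpha). \tag{5}$$
In particular, speed 1 suffices for $\lambda=2$, and speed $(1+\sqrt{17})/4$ suffices for all WCETs. The statement for $\lambda=2$ at speed 1 also holds in integer time.

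*Proof.* Suppose a deadline is missed. We have $dbf^H(t)\le t$ for all $t$, since otherwise $(0,t)$ would fail. So the second alternative of Lemma 2 applies, and $H\ge\sum y_i>\Delta$ at $(t_1,t_2)$. For a task of type (b), let $m_i$ be the number of its jobs that contribute to $w_i$.

First consider the pair $(t_2,t_2+\Delta)$. It has the same $\Delta$ and a later endpoint. Hence $H$ does not decrease, and neither does $G_i$ for a task in case 2 or 3. At this pair $w_i\le G_i$ for every task:

- For type (a), this follows from Lemma 2.
- For a task of type (b) that is LC or in case 1, we have $\ell_i(t_2,t_2+\Delta)\ge m_iC_i^L$.
- For any other task of type (b), $s_i<\Delta$ gives $N_i(t_2+\Delta)\ge m_i$.

The pair does not fail, so $\alpha t_2<\sum w_i\le t_2+\Delta$. That is,
$$\Delta>(\alpha-1)t_2. \tag{6}$$

Now return to $(t_1,t_2)$, where $G\le t_2$. Let $K$ be the set of tasks with $w_i>G_i$. They are all of type (b), and
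$$\sum_{i\in K}(w_i-G_i)>(\alpha-1)t_2. \tag{7}$$
For $i\in K$, put $\rho_i=(m_i-1)T_i$, and let $z_i\le C_i^L$ be the contribution of its last job. This work is performed in $[\rho_i,t_1]$, and $w_i\le(m_i-1)C_i^L+z_i$.

If $\tau_i$ is LC or in case 1, then $G_i\ge(m_i-1)C_i^L+\min\{C_i^L,t_1-\rho_i\}$. Since $w_i>G_i$, the minimum is $t_1-\rho_i$, and
$$w_i-G_i\le z_i-(t_1-\rho_i)\le(1-1/\alpha)z_i. \tag{8}$$
Otherwise Lemma 3 gives $\rho_i>t_2/2$ and
$$w_i-G_i\le z_i-e_i\le(2-\lambda)z_i. \tag{9}$$

Let $\rho=\min_{i\in K}\rho_i$, so that $\sum_{i\in K}z_i\le\alpha(t_1-\rho)$.

If $\rho\le t_2/2$, the minimum is attained by a task satisfying (8). The left side of (7) is then at most $\sum z_i-(t_1-\rho)\le(\alpha-1)t_2$, a contradiction.

If $\rho>t_2/2$, then (6) gives
$$\sum_{i\in K}z_i<\alpha(t_2/2-\Delta)<\alpha(3/2-\alpha)t_2 .$$
By (8) and (9), the left side of (7) is at most
$$\max\{\alpha-1,(2-\lambda)\alpha\}\,(3/2-\alpha)\,t_2 .$$
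By (5) this is at most $(\alpha-1)t_2$, again a contradiction.

For $\lambda=1$, (5) reads $\alpha^2-\alpha/2-1\ge0$. In integer time at speed 1, all the pairs used are integer pairs. ∎

The factor 2 cannot be lowered, and the general speed bound is close to the best possible.

**Theorem 2.** The following systems have integer parameters and pass the collective test at all real pairs.

1. For every integer $c\ge1$, there is a system that is not EDF schedulable, in which one HC task has WCETs $\{c,2c-1\}$ and every other HC task has $C_i^H=2C_i^L$.
2. There is a system that is not EDF schedulable at speed $1.24$.

*Proof of 1.* Take the following tasks.

| Task | $L_i$ | $T_i$ | $D_i$ | $D_i^L$ | $C_i^L$ | $C_i^H$ |
|---|---|---|---|---|---|---|
| $\tau_1$ | HC | $10c$ | $c+2$ | $1$ | $1$ | $2$ |
| $\tau_2$ | HC | $10c$ | $10c$ | $9c-1$ | $c$ | $2c-1$ |
| $\tau_3$ | HC | $1000c$ | $19c$ | $19c$ | $c$ | $2c$ |
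| $\tau_4$ | LC | $1000c$ | $19c-1$ | $19c-1$ | $15c-2$ | $15c-2$ |

Before $28c$, $dbf^L$ steps at $1,\ 9c-1,\ 10c+1,\ 19c-1,\ 19c,\ 20c+1$, to the values $1,\ c+1,\ c+2,\ 17c,\ 18c,\ 18c+1$. Afterwards it is at most $0.22t+17c$. So (L) holds, and $dbf^L(t)+2c\le t$ for $t\ge20c$.

If $\Delta\ge10c$, then (2) gives $H\le5c\lceil\Delta/(10c)\rceil\le\Delta$. So let $\Delta<10c$. If $t_2\ge20c$, then (3) gives $G\le dbf^L(t_2)+2c\le t_2$. So let $t_2<20c$. Since $H_1\le\Delta$, a failing pair needs $H_2>0$ or $H_3>0$.

- If $H_2>0$, then $t_2\ge10c$, $G_2=2c-1$ and $G_1\le3$. Thus $G$ is at most $3c+2$, $18c$ and $19c$ for $t_2$ in $[10c,19c-1)$, $[19c-1,19c)$ and $[19c,20c)$, respectively.
- If $H_2=0<H_3$, then $t_2\ge19c$, and both $\tau_1$ and $\tau_2$ are in case 1. By (3), $G\le18c+c$.

Hence the test accepts.

Now release all tasks at 0, and $\tau_2$ again at $10c$. Let the job of $\tau_3$ require $2c$, and the others their LC WCETs. Those others have priority and finish at $17c-1$. At $18c-2$, release a job of $\tau_1$ requiring 2. Then $2c+2$ units of HC work are due in $[17c-1,19c]$, and a deadline is missed.

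*Proof of 2.* Take the following tasks.

| Task | $L_i$ | $T_i$ | $D_i$ | $D_i^L$ | $C_i^L$ | $C_i^H$ |
|---|---|---|---|---|---|---|
| $\tau_1$ | HC | $10^6$ | 246 | 1 | 1 | 243 |
| $\tau_2$ | HC | 555 | 555 | 444 | 104 | 104 |
| $\tau_3$ | HC | 622 | 622 | 377 | 140 | 140 |
| $\tau_4$ | HC | $10^6$ | 1000 | 1000 | 65 | 65 |
| $\tau_5$ | LC | $10^6$ | 999 | 999 | 446 | 446 |

Before 1554, $dbf^L$ steps at $1,377,444,999,1000$, to the values $1,141,245,935,1000$. Afterwards it is at most $0.42t+756\le t$. So (L) holds. No pair fails, as three ranges of $\Delta$ show.

- *$\Delta\ge555$.* By (2), $H$ is at most $552$, $656$ and $796$ for $\Delta$ up to $666$, $867$ and $1221$, respectively. Beyond that, $H\le552+0.42\Delta\le\Delta$.
- *$\Delta\le245$.* Here $\tau_1$ and $\tau_3$ are in case 1. If $t_2<1000$, then $H=H_2\le\Delta$. Otherwise (3) gives $G\le dbf^L(t_2)\le t_2$.
- *$245<\Delta<555$.* If $t_2<555$, then $H\le243$. By (1), $G$ is at most $553$, $999$, $1103$ and $1243$ for $t_2$ in $[555,999)$, $[999,1110)$, $[1110,1244)$ and $[1244,1665)$, respectively. Beyond that, $G\le755+0.42t_2\le t_2$.

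At speed 1.24, release $\tau_2,\dots,\tau_5$ at 0, then $\tau_2$ at 555, $\tau_3$ at 622 and $\tau_1$ at 754. Let each job require its $C_i^H$. The jobs of $\tau_2,\tau_3,\tau_5$ have priority over that of $\tau_4$. Their 934 units of work finish at
$$\max\{934/1.24,\ 555+244/1.24,\ 622+140/1.24\}<754,$$
which is before the switch. Meeting the deadlines of $\tau_1$ and $\tau_4$ at 1000 therefore needs $934+65+243=1242$ units of work in total. Only 1240 are available. ∎

### D. New schedulability test

Lemma 2 yields a safe test directly. We charge each task the larger of its two possible demands, as in [6]. The pivot then removes pessimism in two ways. Tasks with $D_i^L>D_p^L$ have no carry-over job, and tasks of type (b) are counted only up to $v_p$. Define
$$
G_i^p=\begin{cases}\ell_i(t_1,v_p)&\text{if }\kappa_i^p=0,\\[2pt]
\max\{\ell_i(t_1,v_p),\ N_i(t_2)C_i^L+\kappa_i^pe_i\}&\text{otherwise.}\end{cases}
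$$

**Theorem 3 (pivot test).** Suppose (L) holds and $dbf^H(t)\le t$ for all $t$. Suppose also that, for all $0<t_1<t_2$ and every HC task $\tau_p$ with $s_p<\Delta$ and $D_p\le t_2$,
$$\min\Big\{t_1+\sum_iH_i^p,\ \sum_iG_i^p\Big\}\le t_2 .$$
Then the system is EDF schedulable. The same holds in integer time.

*Proof.* Suppose a deadline is missed, and apply Lemma 2 with $\alpha=1$. Then $\sum H_i^p\ge\sum y_i>\Delta$.

For a task of type (b), number the contributing jobs $k=0,1,\dots$. Job $k$ is released no earlier than $kT_i$. Hence $kT_i+D_i^L\le v_p$, and the job contributes at most $\min\{C_i^L,t_1-kT_i\}$. So $w_i\le\ell_i(t_1,v_p)$. Together with (a), this gives $\sum G_i^p\ge\sum w_i>t_2$, a contradiction. ∎

### E. Test properties

The test of Ekberg and Yi, as stated in [4, Proposition 2], requires (L) and $\widehat H\le\Delta$ for all $\Delta$. Here $\widehat H\geq H$ is computed like $H$, but without the condition on $t_2$ in case 2.

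**Theorem 4.** The pivot test accepts a system, with its given tightened deadlines, in each of these situations:

1. The test of Ekberg and Yi accepts it.
2. The collective test accepts it, and $C_i^H\ge2C_i^L$ for every tightened task.
3. No task is tightened, and $\sum_iN_i(t)C_i^H\le t$ for all $t$.

*Proof.* In each situation, (L) and $dbf^H(t)\le t$ hold. For 1, we have $\sum H_i^p\le H\le\widehat H\le\Delta$.

For 2, it suffices to show $G_i^p\le G_i$. For LC tasks and tasks in case 1, this follows from $v_p\le t_2$. For the others, (1) covers the term $N_i(t_2)C_i^L+\kappa_i^pe_i$. If $\ell_i(t_1,v_p)$ has $m\ge1$ nonzero terms, then Lemma 3 and the WCET condition give $G_i\ge mC_i^L\ge\ell_i(t_1,v_p)$.

For 3, we have $\kappa_i^p\le N_i(t_2)$ and $\ell_i(t_1,v_p)\le N_i(t_2)C_i^L$. Hence $G_i^p\le N_i(t_2)C_i^H$. ∎

The improvement is strict even if the earlier tests may choose their own deadlines.

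**Example 1.** Let $\tau_1=(10,2,HC,\{1,2\})$, $\tau_2=(10,4,HC,\{1,2\})$ and $\tau_3=(10,4,LC,\{2,2\})$.

The collective test rejects every tightening that satisfies (L). If $D_2^L>1$, the pair $(1,4)$ has $H>3$ and $G\ge5$. If $D_2^L=1$, then (L) forces $D_1^L=2$, and the pair $(1,2)$ has $H=2$ and $G=3$. Hence the test of Ekberg and Yi also rejects, as does any repair that only enlarges the bounds of [4].

The pivot test accepts with $D_1^L=1$ and $D_2^L=2$. The conditions on $dbf^L$ and $dbf^H$ are immediate.

- For $p=1$, $\sum H_i^p$ is at most $\min\{\Delta,2\}$ when $\Delta<4$, and at most $4\lceil\Delta/10\rceil\le\Delta$ otherwise.
- For $p=2$, we have $t_2\ge4$ and $v_p\le t_2-2$. So $\sum G_i^p$ is at most 4 for $t_2<6$, at most 6 for $6\le t_2<12$, and at most $6\lceil t_2/10\rceil\le t_2$ afterwards.

**Test complexity.** Let $U=\max\{\sum_iC_i^L/T_i,\ \sum_{L_i=HC}C_i^H/T_i\}$, and suppose $U<1$. An HC task has $G_i^p\le(t_1C_i^L+\Delta C_i^H)/T_i+C_i^H$. An LC task satisfies the same bound without the $\Delta$ term. So $\sum G_i^p\le Ut_2+\sum C_i^H$, and this expression also bounds $dbf^L(t_2)$ and $dbf^H(t_2)$.

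It therefore suffices to check instants below $t_{MAX}=\sum C_i^H/(1-U)$. For $n$ tasks in integer time, this takes $O(n^2t_{MAX}^2)$ operations, a factor $n$ more than the collective test over the same horizon. The test is pseudo-polynomial when $U$ is bounded away from 1.

## IV. Deadline Tightening Strategy

The deadlines in Theorem 2 were chosen by hand. One might hope that ECDF avoids such choices, or that another scheduler can rescue the systems it accepts. In this section we rule out both possibilities.

### A. Strategy

ECDF [4, Algorithm 1] starts with no task tightened. In each round it checks (L), and then scans the integer pairs by increasing $t_2$ and, within that, increasing $t_1$. It returns success if no pair fails.

At the first failing pair, it gives up if $t_1=0$. Otherwise it computes the excess $\min\{H-\Delta,G-t_2\}$. A task is *eligible* if it is in case 2 and its $e_i$ is at least this excess. ECDF selects an eligible task with the smallest $(\Delta\bmod T_i)-s_i$, and increases its $s_i$ by one.

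A task is withdrawn from selection when $D_i^L$ reaches $C_i^L$. The rules for ties and for violations of (L) are not needed below.

### B. An accepted system that cannot be scheduled

| Task | $L_i$ | $T_i$ | $D_i$ | $C_i^L$ | $C_i^H$ |
|---|---|---|---|---|---|
| $\tau_1$ | HC | 100 | 15 | 1 | 5 |
| $\tau_2$ | HC | 100 | 25 | 1 | 5 |
| $\tau_3$ | HC | 100 | 100 | 36 | 40 |
| $\tau_4$ | HC | 100 | 17 | 10 | 10 |
| $\tau_5$ | HC | 1000 | 193 | 10 | 10 |
| $\tau_6$ | LC | 178 | 7 | 5 | 5 |
| $\tau_7$ | LC | 1000 | 168 | 77 | 77 |

*Table II. A system accepted by ECDF.*

**Lemma 4.** In Table II, let $s_1\le14$, $s_2\le22$, $s_3\le18$ and $s_4=s_5=0$. Then (L) holds. If also $s_1=14$ and $s_2\ge19$, then:

1. Every failing real pair has $t_2\ge200$, and either $s_2<\Delta<22$ or $s_3<\Delta<18$.
2. The pair $(179,200)$ fails if $s_2<21$, and $(183,200)$ fails if $s_3<17$. In both cases the excess is 1.

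*Proof.* For the tightest of these deadlines, the steps of $dbf^L$ up to 282 are as follows.

| $t$ | 1 | 3 | 7 | 17 | 82 | 101 | 103 | 117 | 168 | 182 | 185 | 193 | 201 | 203 | 217 | 282 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $dbf^L$ | 1 | 2 | 7 | 17 | 53 | 54 | 55 | 65 | 142 | 178 | 183 | 193 | 194 | 195 | 205 | 241 |

Further, $dbf^L(t)\le258$ for $t<380$, and $dbf^L(t)\le0.6t+140$ always. So (L) holds, and
$$dbf^L(t)+12\le t\quad\text{for }t\ge207. \tag{10}$$

Now let $s_1=14$ and $s_2\ge19$, and consider a failing pair. If $\Delta<100$, then $H\le70$. If $\Delta=100a+u$ with an integer $a\ge1$ and $0\le u<100$, then
$$H\le20(a+1)+(40a+4+u)+10a\le\Delta .$$
The three terms bound $H_1+H_2+H_4$, $H_3$ and $H_5$, respectively. Hence $\Delta<70$.

In this range $H_4\le\min\{10,\Delta\}$. Also, $H_1$ vanishes for $\Delta\le14$ and is at most $\min\{5,\Delta-10\}$ afterwards. Likewise, $H_2$ vanishes for $\Delta\le19$ and is at most $\Delta-15$ afterwards. So $H_1+H_2+H_4\le\Delta$, and failure needs $H_3>0$ or $H_5>0$.

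Suppose $t_2<200$ and $H_3>0$. Then $t_2\ge100$, and the HC tasks contribute at most $6+6+40+20+10=82$ to $G$. Thus $G$ is at most $87$, $164$ and $169$ for $t_2$ in $[100,168)$, $[168,185)$ and $[185,200)$, respectively. Such a pair does not fail.

So either $t_2\ge200$, or $193\le t_2<200$ with $\tau_3$ in case 1. In both situations (3) applies to every task, and (10) gives $t_2<207$. If $\Delta\le14$, then (3) gives $G\le199$ in the first situation and $G\le193$ in the second. Hence $\Delta>14$.

Let $q$ be the number of $i\in\{1,2,3\}$ with $s_i<\Delta$. For $193\le t_2<207$ and $14<\Delta<70$, the tasks $\tau_1,\dots,\tau_4$ are charged at most two jobs each. Direct evaluation gives
$$G\le188+\min\{5,(t_1-178)^+\}+4q, \tag{11}$$
with equality if $t_2\ge200$. The middle term is the second job of $\tau_6$.

If $t_2<200$, then $q=1$ and $t_1<t_2-14$, so $G\le t_2$. Hence $t_2\ge200$. For fixed $\Delta$, the right side of (11) grows no faster than $t_2$. Failure therefore requires
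$$\min\{5,(22-\Delta)^+\}+4q>12 .$$
This means that $q=3$ and $\Delta<22$, or that $q=2$ and $\Delta<18$, which proves 1.

At both pairs in 2, equation (11) gives $G=201$, and $H\ge H_1+H_4+H_5=25$. ∎

**Theorem 5.** On the system in Table II, ECDF returns success with $(D_1^L,D_2^L,D_3^L)=(1,4,83)$ and the other deadlines unchanged. With $(1,3,82)$ instead, the collective test holds at all real pairs. No online algorithm can schedule the system.

*Proof.* We first follow ECDF. The tasks $\tau_4$ and $\tau_5$ are never eligible, since $e_4=e_5=0$. By Lemma 4, (L) holds in all the rounds below.

While $s_3=0$, every pair with $t_2\le25$ has $G\ge G_3+G_5=46$. Such a pair fails exactly when $H=H_1+H_2+H_4>\Delta$. At these integer pairs, $H_i=0$ if $t_2<D_i$ or $\Delta\le s_i$. Otherwise $H_1=5$, $H_2=5$ and $H_4=\min\{10,\Delta\}$. These formulas give the first three rows below, and Lemma 4 gives the last two. The excess is always 1.

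| First failing pair | $\Delta$ | Eligible tasks | Effect of successive rounds |
|---|---|---|---|
| $(11,15)$ | 4 | $\tau_1$ | $s_1$ grows from 0 to 4 |
| $(3,17)$ | 14 | $\tau_1$ | $s_1$ grows from 4 to 14 |
| $(6,25)$ | 19 | $\tau_2$ | $s_2$ grows from 0 to 19 |
| $(179,200)$ | 21 | $\tau_2$ (selected), $\tau_3$ | $s_2$ grows from 19 to 21 |
| $(183,200)$ | 17 | $\tau_3$ | $s_3$ grows from 0 to 17 |

By Lemma 4, no integer pair now fails, so ECDF returns success. With $s_2=22$ and $s_3=18$, no real pair fails.

Now consider any online algorithm, and suppose it schedules the system. Release all tasks at 0, each requiring its LC WCET, for 140 units in total. At 100, release a second job $J$ of $\tau_3$, which requires 36 unless stated otherwise. By time 168, the algorithm must finish the 130 units that are due. There are two cases.

*Case A: $J$ has received at least 34 units by 168.* Then the job of $\tau_5$ has received at most 4. At 168, release jobs of $\tau_1$, $\tau_2$ and $\tau_4$ requiring 5, 5 and 10. At least $6+5+5+10=26$ units of HC work are due in $[168,193]$, so a deadline is missed.

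*Case B: $J$ has received less than 34 units by 168.* Release $\tau_2$ and $\tau_4$ at 168 and $\tau_6$ at 178, each requiring its LC WCET. The jobs of $\tau_4$ and $\tau_6$ are due at 185, and take 15 of the 17 units in $[168,185]$. So at 185 the algorithm has completed all LC jobs, and $J$ has received less than 36.

The algorithm therefore acts identically up to 185 if $J$ in fact requires 40. Let it require 40, and at 185 release a job of $\tau_1$ requiring 5. All HC deadlines are at most 200. Meeting them needs
$$140+40+1+10+5+5=201$$
units of work in $[0,200]$, so a deadline is missed. ∎

The two cases show why changing the scheduler cannot help. Case B forces $J$ to run early, and this is why ECDF tightens $\tau_3$. Case A shows that running $J$ early endangers $\tau_5$. The collective test overlooks this because the real deadline of $J$ is 200, beyond the endangered deadline 193.

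## V. Conclusions

For dual-criticality constrained-deadline tasks, acceptance by ECDF does not imply that any online scheduler exists. The collective test is a valid certificate when every tightened task has $C_i^H\ge2C_i^L$, and no smaller factor suffices. The pivot test needs no such condition, and it strictly improves on the collective test where the condition holds.

For unrestricted WCETs and real-valued test instants, speed $(1+\sqrt{17})/4$ restores safety and speed $1.24$ may not. We have not determined the exact constant between these values. We have also not measured how often random task sets are wrongly accepted, or how much the pivot test gains on them.

## References

[1] S. Vestal, "Preemptive scheduling of multi-criticality systems with varying degrees of execution time assurance," RTSS, 2007.

[2] S. Baruah, V. Bonifaci, G. D'Angelo, H. Li, A. Marchetti-Spaccamela, S. van der Ster, and L. Stougie, "The preemptive uniprocessor scheduling of mixed-criticality implicit-deadline sporadic task systems," ECRTS, 2012.

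[3] P. Ekberg and W. Yi, "Bounding and shaping the demand of mixed-criticality sporadic tasks," ECRTS, 2012.

[4] A. Easwaran, "Demand-based scheduling of mixed-criticality sporadic tasks on one processor," RTSS, 2013. Statement numbers refer to arXiv:2003.05444.

[5] S. Ramanathan and A. Easwaran, "Utilization difference based partitioned scheduling of mixed-criticality systems," arXiv:2003.05445.

[6] X. Gu, A. Easwaran, K.-M. Phan, and I. Shin, "Resource efficient isolation mechanisms in mixed-criticality scheduling," ECRTS, 2015; arXiv:2004.02400.

[7] X. Gu and A. Easwaran, "Efficient schedulability test for dynamic-priority scheduling of mixed-criticality real-time systems," arXiv:2003.05160.

[8] T. Zhang, N. Guan, Q. Deng, and W. Yi, "On the analysis of EDF-VD scheduled mixed-criticality real-time systems," SIES, 2014.

[9] S. Picard, A. Paolillo, G. Geeraerts, and J. Goossens, "Exact schedulability test for sporadic mixed-criticality real-time systems using antichains and oracles," RTNS, 2024; arXiv:2410.18308.

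[10] S. Baruah, A. Mok, and L. Rosier, "Preemptively scheduling hard-real-time sporadic tasks on one processor," RTSS, 1990.
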